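# On Random Weights and Great Depth: Weight Sharing Halts the Collapse of Wide, Bias-Free Rectifier Networks with Circular Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep rectifier networks with random weights are known to collapse: the features of different inputs become parallel. Infinite-width theory predicts the same for convolutional networks. We prove that at finite width, weight sharing halts the collapse. We consider bias-free networks with Gaussian circular convolutions of size at least $2\times2$ and ReLU, leaky ReLU or absolute value units. Inputs are nonnegative aperiodic $n\times n$ images, with $n$ odd or divisible by four, and the number of channels $m$ is large depending on $n$. At each depth $L\ge m$, the angle between the features of an image and of any of its shifts is of order $1/m$ with high probability (for the plain ReLU, up to depths exponential in $m$). If the filters are untied, the angle decays exponentially in $L/m$. When $m$ and $L/m$ tend to infinity, the rescaled power spectrum of the features converges to the equilibrium of an explicit diffusion. If the image size then grows, $m$ times the angle between two images in random relative position converges to a Gamma law of shape 2. For the ReLU its mean is $3\pi$.

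## 1. Introduction

Two findings about untrained networks are in tension. The first is that shallow convolutional networks with random filters give good features (Jarrett et al., 2009). Saxe et al. (2011) traced this to the architecture. They proved that one stage of circular convolution and square pooling is frequency selective and translation invariant, and they observed that accuracy drops when each location is given its own random filter. They left deeper networks and other nonlinearities open.

The second finding is that depth destroys random features. In an infinitely wide ReLU network, the angle between the features of two inputs decays like $3\pi/L$ with the depth $L$ (Cho & Saul, 2009; Hayou et al., 2019). In fully connected networks finite width makes matters worse, and the decay becomes exponential (Jakub & Nica, 2024). Known remedies change the network, for instance by normalizing it (Daneshmand et al., 2020) or by making its units nearly linear (Li et al., 2022). Convolution appears to be no help. At infinite width, the angle between two feature maps obeys the same recursion whether or not weights are shared (Xiao et al., 2018; Novak et al., 2019).

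We therefore ask what a random convolutional rectifier network does when its depth far exceeds its width $m$, and whether weight sharing affects the answer. We treat wide, bias-free networks with circular convolutions, under the assumptions listed in Section 2.

Section 2 gives three theorems on the first question. The collapse stops at angles of order $1/m$. The network then enters an equilibrium that depends on neither the input nor the filter size. For large images, the distribution of the angle in this equilibrium has a closed form. Section 3 answers the second question: the untied control network of Saxe et al. collapses exponentially fast.

The closest earlier work is that of Li & Nica (2024), who derive a diffusion for the rescaled angle in a fully connected ReLU network with depth proportional to width. We use the same scaling. We also use a sign symmetry from Hanin & Nica (2020), and the Fourier description of convolutional layers from Saxe et al. (2011) and Xiao et al. (2018). Limit theorems for nonlinear convolutional networks have generally held the depth fixed (Novak et al., 2019; Bassetti & De Palma, 2026), while Matveev et al. (2026) study joint scaling of depth and width experimentally. To our knowledge, the arrest of the collapse has not been identified before.

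## 2. Analytical Characterization of Very Deep Layers

Images and feature maps live on the grid $X=(\mathbb Z/n\mathbb Z)^2$, which has $N=n^2$ pixels. Throughout this section, **$n\ge3$ is odd or divisible by 4**. The shift by $t$ is $T_tf=f(\cdot+t)$. The squared norm $\|f\|^2$ is the mean of $f^2$ over pixels and channels. An input image is *admissible* if it is nonnegative and $T_tx\ne x$ for all $t\neq0$.

Let $K\subset X$ be a $k\times k$ window with $2\le k\le n$. Starting from $h^0=x$, the network computes

$$h^{\ell+1}_i(s)=\phi\Big(\frac1{k\sqrt{m_\ell}}\sum_{j=1}^{m_\ell}\sum_{t\in K}w^\ell_{ijt}\,h^\ell_j(s+t)\Big),\qquad i=1,\dots,m. \tag{1}$$

The weights are independent standard Gaussians, and $m_\ell=m$ for $\ell\ge1$. The unit is $\phi(z)=az$ for $z\ge0$ and $\phi(z)=bz$ for $z<0$, where $-a\le b<a$. This covers the ReLU ($b=0$), the leaky ReLU and the absolute value ($b=-a$).

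We study the angle $\theta_L(x,y)$ between $h^L(x)$ and $h^L(y)$. It does not depend on the scale of the weights or of $\phi$, so we take $a^2+b^2=2$. Put

$$\kappa=\frac{a^4+b^4}2,\qquad \nu=\frac{(a-b)^2}{3\pi},\qquad \theta_*=\frac\kappa\nu .$$

Then $\theta_*=3\pi$ for the ReLU and $\theta_*=3\pi/4$ for the absolute value.

A plain ReLU network of finite width eventually produces a layer that is identically zero, so its depth must be restricted. To account for this, let $\delta_{m,L}=Le^{-cm}$ if $b=0$, and $\delta_{m,L}=0$ otherwise.

**Theorem 2.1** *Let $x,y$ be admissible. There are $m_*,c,C>0$, depending on $n,k,\phi$ and in the case of $C$ also on $x$, with the following property. For all $m\ge m_*$, $L\ge m$ and $\varepsilon\in(0,1)$, with probability at least $1-C\varepsilon^c-\delta_{m,L}$,*

$$\frac\varepsilon m\le\theta_L(x,T_tx)\le\frac1{\varepsilon m}\qquad\text{for all }t\ne0. \tag{2}$$

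*On the same event, $\theta_L(x,T_ty)$ is at most $1/(\varepsilon m)$ for every $t$, and at least $\varepsilon/(2m)$ for every $t$ with at most one exception.*

For $b\neq0$ these bounds do not deteriorate at all as $L\to\infty$ with the width fixed.

The mechanism is as follows. When a feature map is nearly constant in space, a layer acts almost linearly on it, and multiplies the energy at each frequency by a random factor of mean one. The growth of a long product is governed by the mean logarithm of its factors, which is smaller when the factors are noisier. The Fourier coefficient of a filter is real at frequency zero, but complex at most other frequencies, where it has twice as many degrees of freedom. The constant component is therefore the noisiest, and it loses ground to the others at a rate of order $1/m$. Meanwhile rectification shrinks an angle $\theta$ at a rate of order $\theta$. The two effects balance at $\theta\asymp1/m$.

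The gap between the growth rates of real and complex Gaussian matrix products is classical (Newman, 1986; Forrester, 2013). To turn it into repulsion in the nonlinear system we use negative moments, in the spirit of Baxendale & Stroock (1988). The proof is in Appendix A.

### 2.1. The Spectrum Reaches an Equilibrium

Write $\hat f(\omega)=N^{-1}\sum_sf(s)e^{-i\omega\cdot s}$ for $\omega\in(2\pi/n)X$. The rescaled power spectrum of a feature map $h$ and its variogram are

$$P(\omega)=m^2\,\frac{\operatorname{avg}_i|\hat h_i(\omega)|^2}{\|h\|^2}\quad(\omega\ne0),\qquad \gamma(t)=2\sum_{\omega\ne0}(1-\cos\omega\cdot t)P(\omega). \tag{3}$$

Thus $\gamma(t)=m^2\|h-T_th\|^2/\|h\|^2$. Let $W_\omega=W_{-\omega}$ be real Brownian motions, with $\omega=0$ included, such that $d\langle W_\omega,W_{\omega'}\rangle=(1_{\omega'=\omega}+1_{\omega'=-\omega})\,d\tau$. Consider the system

$$dP(\omega)=P(\omega)\big[2\kappa\,d\tau+\sqrt\kappa\,(dW_\omega-dW_0)\big]+\frac\nu{2N}\sum_t\gamma(t)^{3/2}\cos(\omega\cdot t)\,d\tau. \tag{4}$$

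**Theorem 2.2** *Equation (4) has a unique stationary law $\pi_n$ on strictly positive symmetric spectra. Let $x$ be admissible. Let $m\to\infty$ and $L/m\to\infty$, with $\log L=o(m)$ if $b=0$. Then the spectrum $P$ of $h^L(x)$ converges in law to $\pi_n$. Moreover $m\,\theta_L(x,T_tx)$ converges in law to $\sqrt{\gamma(t)}$, and so does $m$ times the angle between the channel vectors $h^L(s)$ and $h^L(s+t)$. For nonzero $t\in2X$,*

$$\theta_*/2\le \mathbb E_{\pi_n}\sqrt{\gamma(t)}\le\theta_* .$$

For odd $n$ the last statement covers every nonzero shift. The theorem has two notable consequences.

1. The equilibrium is *universal*. Neither the input nor the filter size appears in (4), so $2\times2$ filters lead to the same law as filters covering the whole image.
2. The equilibrium *retains every frequency*. Spatial variation of order $1/m$ therefore survives average pooling over any square window smaller than the image.

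In the proof, correlations between different frequencies decay in a number of layers that does not grow with $m$, while the spectrum moves on the time scale $\tau=\ell/m$. This gives (4) on bounded time intervals. The estimates behind Theorem 2.1 then extend the convergence to arbitrary depths. Details are in Appendix B.

### 2.2. Angles Follow a Gamma Law on Large Images

For large images the distribution of the angle can be found exactly. Let $\mathcal G$ be the Gamma law with shape 2 and mean $\theta_*$, whose density is

$$\frac{4z}{\theta_*^2}\,e^{-2z/\theta_*},\qquad z>0.$$

**Theorem 2.3** *For each allowed $n$, choose a filter size $k\ge2$ and admissible images $x,y$. Let $t$ be uniform on $X$ and independent of the weights, and let $L=L(m)$ be as in Theorem 2.2. Then, in the Lévy–Prokhorov distance $d$,*

$$\lim_{n\to\infty}\ \limsup_{m\to\infty}\ d\big(\operatorname{Law}(m\,\theta_L(x,T_ty)),\ \mathcal G\big)=0 .$$

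*The same holds for the angle between $x$ and its shift by one pixel.*

A random relative shift is automatically present when two images are drawn independently from a translation invariant distribution. For the ReLU, the limit law places the angle at about $3\pi/m$. This is the angle that an infinitely wide network reaches at depth $m$.

The main difficulty is that the multiplicative noise in (4) tends to concentrate the spectrum on a few sinusoids. We show that rectification prevents this on large grids, so that no frequency keeps a positive share of the nonconstant energy. The system then reduces to a stochastic logistic equation in one variable, whose equilibrium is $\mathcal G$. The proof is in Appendix C.

## 3. What Is the Contribution of Weight Sharing?

To isolate the cause, we use the control proposed by Saxe et al. (2011). The *untied* network is (1) with independent weights $w^\ell_{ijt}(s)$ at each location $s$. It has the same connections, the same units and the same infinite-width angles as the convolutional network.

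**Theorem 3.1** *Consider the untied network with $2\le k\le n$, and let $x,y$ be nonzero nonnegative images. There are $m_*,c,C>0$, depending on $n,k,\phi$, such that for all $m\ge m_*$ and all $L$,*

$$\theta_L(x,y)\le e^{-cL/m}$$

*with probability at least $1-Ce^{-cL/m}-\delta_{m,L}$.*

For $b\ne0$, the untied network therefore sends the angle to zero almost surely, at an exponential rate. The convolutional network satisfies (2) with the same probability bound at every depth $L\ge m$.

Informally, independent filters make the feature map itself average over all pixels. The difference of two feature maps then enjoys no advantage in noise, and what remains is a steady loss of angle. The proof is in Appendix D.

## 4. Conclusion

For the networks considered here, weight sharing alone decides whether random features collapse at great depth. The effect has size $1/m$ per layer, so infinite-width theory does not see it, but it governs the network once the depth exceeds the width.

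The results have limits. They require the width to be large in terms of the image size, and they do not cover biases, zero padding or $n\equiv2\pmod 4$. They concern the geometry of the features and give no guarantee of classification accuracy. We also have not excluded the one exceptional shift in Theorem 2.1. In particular, it remains open whether two images stay apart after *global* pooling.

## A. Proof of Theorem 2.1

In Appendices A, B and D, the constants $c,C$ may depend on $n,k,\phi$, and $m$ is sufficiently large.

### A.1. One layer

Let $h,\tilde h$ be the feature maps of $x,y$ at some layer, each rescaled to norm one, and condition on them. A prime denotes the next layer, again after rescaling.

The $m$ new channels are independent copies of $(\phi(g),\phi(\tilde g))$, where $(g,\tilde g)$ is a centered Gaussian vector. We write its $2N$ coordinates as $g_i$. Their covariance is the Gram matrix of the $k\times k$ patches of $h$ and $\tilde h$, in the averaged inner product. Let $\sigma_i$ be the norms of these patches and $\vartheta_{ij}$ the angles between them. From (1),

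$$\mathbb E\,\hat g(\omega)\overline{\hat g(\omega')}=\rho(\omega-\omega')\,Q(\omega,\omega'),\qquad Q(\omega,\omega')=\operatorname{avg}_j\hat h_j(\omega)\overline{\hat h_j(\omega')}, \tag{5}$$

where $\rho(\omega)=\operatorname{avg}_{t\in K}e^{i\omega\cdot t}$. Since $k\ge2$, we have $\rho_*:=\max_{\omega\ne0}|\rho(\omega)|<1$. The formula of Cho & Saul (2009) gives

$$\mathbb E(\phi(g_i)-\phi(g_j))^2=\mathbb E(g_i-g_j)^2-3\nu\,\sigma_i\sigma_j\,\psi(\vartheta_{ij}), \tag{6}$$

where $\psi(\vartheta)=\sin\vartheta-\vartheta\cos\vartheta=\vartheta^3/3+O(\vartheta^5)$.

A *pair* consists of two of the $2N$ shifts of $h$ and $\tilde h$. Let $Z$ be their squared distance, and let $g^1,g^2$ be the corresponding shifts of $g$ or $\tilde g$. Then $\mathbb E\|g^1-g^2\|^2=Z$. If $Z=0$, it stays zero. Otherwise put

$$\alpha_1=\|\phi(g^1)\|^2,\qquad\alpha_2=\|\phi(g^2)\|^2,\qquad\zeta=\|\phi(g^1)-\phi(g^2)\|^2/Z .$$

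Each moment of these variables is bounded uniformly in $h,\tilde h$. Also $\mathbb E\alpha_j=1$, and $\mu:=\mathbb E\zeta\le1$ by (6). With a bar denoting the average over the $m$ channels,

$$Z'=\frac{Z\bar\zeta-(\sqrt{\bar\alpha_1}-\sqrt{\bar\alpha_2})^2}{\sqrt{\bar\alpha_1\bar\alpha_2}}. \tag{7}$$

**Lower tails.** Suppose $b\ne0$. Choose a pixel at which the values $u,v$ of $g^1,g^2$ satisfy $\mathbb E(u-v)^2\ge Z$. If $b>0$, then $|\phi(u)-\phi(v)|\ge b|u-v|$. If $b<0$, all feature maps are nonnegative, so $\mathbb Euv\ge0$. In that case $\phi(u)-\phi(v)$ equals one of $a(u-v)$, $b(u-v)$, $au-bv$, $bu-av$, and each of these has variance at least $b^2Z$.

In both cases $\Pr(\zeta\le\varepsilon)\le C\sqrt\varepsilon$, and the same bound holds for $\alpha_j$. Hence $\mu\ge c$. The inequality of arithmetic and geometric means gives

$$\mathbb E\bar\zeta^{-p}\le(\mathbb E\zeta^{-p/m})^m\le(\mathbb E\zeta^{-1/4})^{4p}\le C^p\qquad(m\ge4p),$$

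and likewise for $\bar\alpha_j$.

If $b=0$, orthogonality of the odd and even parts of $\phi$ gives $\mu\ge1/2$. We kill the process as soon as one of the finitely many averages $\bar\zeta,\bar\alpha_j$ falls below half its mean. The summands are nonnegative with bounded second moments, so this has probability at most $e^{-cm}$ per layer. All expectations are then taken on the event of survival. This is the source of $\delta_{m,L}$.

**Expansion.** Let $\xi$ be a vector of single-channel statistics with bounded moments. Suppose that $f$ has three bounded derivatives on a ball of fixed radius about $\mathbb E\xi$, and that $\mathbb Ef(\bar\xi)^2\le C$. Then

$$\mathbb Ef(\bar\xi)=f(\mathbb E\xi)+\frac1{2m}\operatorname{tr}\big(f''(\mathbb E\xi)\operatorname{Cov}\xi\big)+O(m^{-3/2}). \tag{8}$$

This follows from Taylor's theorem and the bounds $\mathbb E|\bar\xi-\mathbb E\xi|^p=O(m^{-p/2})$. In each application below, the lower tail estimates supply the second moment condition.

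**Nearly constant maps.** Let $U=\operatorname{avg}_{ij}\mathbb E(g_i-g_j)^2$, which is also the average of $Z$ over all ordered pairs. Fix $u_0>0$ so small that $U\le u_0$ implies $\sigma_i\ge1/2$ for all $i$.

If $U\le u_0$, then $\vartheta_{ij}\le C\sqrt U$. So, outside an event of probability $C\sqrt U$, all the $g_i$ have the same sign, and $\phi(g_i)=Dg_i$ with $D=\phi'(g_1)$. By Cauchy–Schwarz, replacing $\phi(g_i)$ by $Dg_i$ changes each moment of the normalized statistics by $O(U^{1/4})$. Reversing the sign of $(g,\tilde g)$ exchanges the two values of $D$. Hence, for even functions $G$,

$$\mathbb E\,D^2G(g,\tilde g)=\mathbb EG,\qquad \mathbb E\,D^4G(g,\tilde g)=\kappa\,\mathbb EG. \tag{9}$$

### A.2. The upper bound

We first show that, for all values of $U$,

$$\operatorname{avg}_{ij}\sigma_i\sigma_j\psi(\vartheta_{ij})\ge cU^{3/2}. \tag{10}$$

Let $z_i$ be the patches, $z$ their mean, and $\sigma=\operatorname{avg}\sigma_i\in[c,1]$. Put

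$$\Delta=\operatorname{avg}_{ij}\sigma_i\sigma_j(1-\cos\vartheta_{ij})=\sigma^2-|z|^2.$$

Since $\psi\ge c(1-\cos)^{3/2}$, Jensen's inequality bounds the left side of (10) below by $c\Delta^{3/2}$. It remains to show that $U\le C\Delta$.

The mean patch $z$ has the same channel vector at all $k^2$ pixels. Write $z=|z|e$, where $e$ is a unit patch with this property. Then

$$\operatorname{avg}|z_i-\sigma_ie|^2=2\operatorname{avg}\sigma_i(\sigma_i-\langle z_i,e\rangle)\le C(\sigma-|z|)\le C\Delta .$$

Adjacent patches share a pixel, so their norms differ by at most $C\sqrt\Delta$. Within each image the $\sigma_i$ have mean square one, so $|\sigma_i-1|\le C\sqrt\Delta$ for all $i$. Therefore $U=2\Delta+2\operatorname{avg}(\sigma_i-\sigma)^2\le C\Delta$, which proves (10).

By (7), $U'$ is at most the average $\hat U$ of $Z\bar\zeta/\sqrt{\bar\alpha_1\bar\alpha_2}$ over pairs. By (6) and (10), the value of $\hat U$ at the means is at most $U-cU^{3/2}$. So (8) gives

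$$\mathbb EU'\le U-cU^{3/2}+CU/m. \tag{11}$$

Take full expectations, apply Jensen's inequality, and use $U\le4$. Induction on $\ell$ yields

$$\mathbb EU_\ell\le C\min(\ell+1,m)^{-2}. \tag{12}$$

Markov's inequality now gives the upper bounds of the theorem.

### A.3. The lower bound

Fix a nonzero $t\in2X$ and consider the pair $(h,T_th)$. Here $\alpha_1=\alpha_2=\alpha$, so $Z'=Z\bar\zeta/\bar\alpha$. We claim that for a small fixed $q\in(0,1/2)$, the function $F=Z^{-q}(1+U)$ satisfies

$$\mathbb EF'\le F\,\big(1-c/m+C\sqrt Z\big). \tag{13}$$

Using $U'\le\hat U$ and (8),

$$Z^q\,\mathbb EF'\le(1+U-cU^{3/2})\,\mathbb E(\bar\alpha/\bar\zeta)^q+CU/m,$$

$$\mathbb E(\bar\alpha/\bar\zeta)^q=\mu^{-q}\Big[1+\frac q{2m}\Big(\frac{\operatorname{Var}\zeta}{\mu^2}-\operatorname{Var}\alpha\Big)+O\Big(\frac{q^2}m\Big)\Big]+O(m^{-3/2}).$$

Suppose first that $U>u_0$. The second expression is at most $1+Cq+C/m$. For small $q$, the term $-cU^{3/2}$ then gives $\mathbb EF'\le(1-c)F$.

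Suppose now that $U\le u_0$. The angles between patches at offset $t$ are at most $C\sqrt Z$, so $\mu\ge1-C\sqrt Z$ by (6). Let $v=(g-T_tg)/\sqrt Z$, and put

$$r_v=\sum_{\omega,\omega'}\big|\mathbb E\,\hat v(\omega)\overline{\hat v(\omega')}\big|^2 ,$$

so that $\mathbb E\|v\|^4=1+2r_v$. By (9),

$$\operatorname{Var}\alpha=3\kappa-1+O(U^{1/4}),\qquad \operatorname{Var}\zeta/\mu^2=\kappa(1+2r_v)-1+O(U^{1/4}).$$

The variances $\mathbb E|\hat v(\omega)|^2$ sum to one and are symmetric in $\omega$. They vanish when $2\omega=0$, because $t\in2X$. So each is at most $1/2$. By (5) and Cauchy–Schwarz, distinct Fourier coefficients have correlation at most $\rho_*$. It follows that $r_v\le(1+\rho_*^2)/2$, and

$$\mathbb E(\bar\alpha/\bar\zeta)^q\le1+C\sqrt Z-\frac{q\kappa(1-\rho_*^2)/2-Cq^2-CU^{1/4}}m+O(m^{-3/2}).$$

Since $CU^{1/4}/m-cU^{3/2}\le Cm^{-6/5}$, this proves (13) for small $q$.

By (12), $\mathbb EF_\ell\sqrt{Z_\ell}\le C\min(\ell+1,m)^{2q-1}$. Summing (13) gives $\mathbb EF_\ell\le F_0+Cm^{2q}$, and $F_0$ is finite because $x$ is admissible. Hence

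$$\sup_\ell\ \mathbb E\,\gamma_\ell(t)^{-q}\le C. \tag{14}$$

This extends to all $t\ne0$. If $2t\ne0$, use $\gamma(2t)\le4\gamma(t)$. If $2t=0$, then $4$ divides $n$ and $t\in2X$.

Markov's inequality gives the lower bound in (2). Finally, if two shifts of $\tilde h$ were both at angle less than $\varepsilon/(2m)$ from $h$, two shifts of $h$ would be at angle less than $\varepsilon/m$ from each other. This contradicts (2). □

## B. Proof of Theorem 2.2

### B.1. The diffusion limit

Consider a window of $\lfloor Tm\rfloor$ layers that starts at a depth of at least $m$. By (11), (12) and the maximal inequality for supermartingales, $m^2U\le R$ throughout the window, except with probability $O_T(1/R)$. We stop the process when this bound fails.

Measure the correlations between frequencies by

$$H=m\sum_{\omega\ne0}|Q(\omega,0)|+m^2\sum_{\omega\ne\omega',\ \omega,\omega'\ne0}|Q(\omega,\omega')| .$$

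This is bounded in terms of $R$. Equations (5) and (9) give $\mathbb EH'\le\rho_*H+O(m^{-1/2})$. So $\mathbb EH=O(\rho_*^j+m^{-1/2})$ after $j$ layers of the window.

Below, $o(1)$ denotes a bounded quantity that tends to zero as $m\to\infty$ and $H\to0$, uniformly over states with $m^2U\le R$. By (5), $\sigma_s^2=1+O(H/m)$ and $m^2\mathbb E(g_s-g_{s'})^2=\gamma(s-s')+O(H)$. Therefore

$$(m\vartheta_{ss'})^2=\gamma(s-s')+o(1). \tag{15}$$

The same computation with $\rho$ replaced by 1 applies to the angle between $h(s)$ and $h(s')$.

For $\omega\ne0$, let $\xi_\omega=m^2|\widehat{\phi(g)}(\omega)|^2$ and $\alpha=\|\phi(g)\|^2$, so that $P'(\omega)=\bar\xi_\omega/\bar\alpha$. Every real function $f$ on $X$ satisfies

$$|\hat f(\omega)|^2=-\tfrac12\operatorname{avg}_{s,s'}(f(s)-f(s'))^2\cos\omega\cdot(s-s').$$

Hence (6) and (15) give

$$m\big(\mathbb E\xi_\omega-P(\omega)\big)=\frac\nu{2N}\sum_t\gamma(t)^{3/2}\cos\omega\cdot t+o(1).$$

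By (5), (9) and Wick's formula, $\operatorname{Var}\alpha=3\kappa-1+o(1)$ and $\operatorname{Cov}(\xi_\omega,\alpha)=(\kappa-1)P(\omega)+o(1)$. In the same way,

$$\operatorname{Cov}\big(\xi_\omega-P(\omega)\alpha,\ \xi_{\omega'}-P(\omega')\alpha\big)=\kappa P(\omega)P(\omega')\,(2+1_{\omega'=\omega}+1_{\omega'=-\omega})+o(1).$$

In (8), the division by $\bar\alpha$ contributes

$$\frac{P(\omega)\operatorname{Var}\alpha-\operatorname{Cov}(\xi_\omega,\alpha)+o(1)}m=\frac{2\kappa P(\omega)+o(1)}m$$

to the mean. Thus $m$ times the conditional mean and covariance of $P'-P$ equal the coefficients of (4), up to $o(1)$. The fourth moments of the increments are $O(m^{-2})$.

The coefficients of (4) are locally Lipschitz, and the averages of the error terms over the window tend to zero in probability. These are the hypotheses of the diffusion approximation theorem (Ethier & Kurtz, 1986, Theorem 7.4.1), applied with the coefficients cut off outside a large ball. Let $R\to\infty$. We conclude that if the spectrum at the start of the window converges in law, then its path in the time $\tau=\ell/m$ converges to the solution of (4).

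### B.2. The equilibrium

We introduce notation that is also used in Appendix C:

$$V=\sum_{\omega\ne0}P(\omega),\qquad\Theta=\sqrt{2V},\qquad p=P/V,\qquad p(0)=0,\qquad\check p(t)=\sum_\omega p(\omega)\cos\omega\cdot t .$$

Then $\gamma=\Theta^2(1-\check p)$. In the series

$$(1-z)^{3/2}=1-\tfrac32z+\sum_{j\ge2}\beta_jz^j,$$

every $\beta_j$ is positive, $\beta_2=3/8$, $\sum\beta_j=1/2$ and $\sum j\beta_j=3/2$. The last term of (4) is therefore

$$\nu\Theta V\big(S(\omega)-\tfrac32p(\omega)\big)\,d\tau,\qquad S=\sum_{j\ge2}\beta_j\,p^{*j}, \tag{16}$$

where $p^{*j}$ is the $j$-fold convolution. The sum of these terms over $\omega\neq0$ is nonpositive, so solutions do not explode.

Let $\mathcal S$ be the set of nonnegative symmetric spectra with $\gamma(t)>0$ for all $t\ne0$. On $\mathcal S$ the support of $p$ generates the frequency group, so $S>0$ everywhere. By variation of constants, a solution started in $\mathcal S$ is strictly positive at all positive times.

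On strictly positive spectra, $\log P$ has a smooth drift and a constant nondegenerate diffusion matrix. Its transition laws are therefore equivalent to Lebesgue measure. Doob's theorem (Da Prato & Zabczyk, 1996, Theorem 4.2.1) says that in this situation a stationary law, if there is one, is unique and is the limit of the transition laws from every starting point. Interior parabolic estimates make the expectations of a bounded test function at times $\tau\ge1$ equicontinuous in the starting point. So the convergence is locally uniform.

Let $\mathcal M$ be the set of laws on $\mathcal S$ with $\mathbb E[V+\sum_{t\ne0}\gamma(t)^{-q}]\le C$. It is convex and weakly compact. By (12) and (14), for suitable $C$ it contains every subsequential limit law of the spectrum at depths $L\ge m$, with $\log L=o(m)$ if $b=0$. By B.1, such a limit law remains in $\mathcal M$ when evolved by (4). Averaging over time and taking a limit gives a stationary law $\pi_n$, which is carried by strictly positive spectra.

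After one unit of time, $\mathcal M$ becomes a compact family of laws on strictly positive spectra. So convergence to $\pi_n$ is uniform over initial laws in $\mathcal M$.

Now let $L/m\to\infty$. For every $T$, apply B.1 to the window ending at $L$. Any subsequential limit at depth $L$ is then the evolution for time $T$ of a member of $\mathcal M$. Letting $T\to\infty$ shows that it equals $\pi_n$. The statements about angles follow from (3) and the remark after (15). The bound on the mean is proved at the end of C.1. □

## C. Proof of Theorem 2.3

In C.1–C.4, expectations refer to $\pi_n$, and constants are independent of $n$. Let $\mathcal L$ be the generator of (4). We use the following consequence of stationarity.

**(S)** *If $f$ is smooth and bounded above, and the negative part of $\mathcal Lf$ is integrable, then $\mathbb E\mathcal Lf\le0$.*

To see this, truncate $f$ from below by a smooth convex function $\chi$ with $0\le\chi'\le1$. Then $\chi(f)$ is bounded and $\mathcal L\chi(f)\ge\chi'(f)\mathcal Lf$. Itô's formula, localization and Fatou's lemma give $\mathbb E\chi'(f)\mathcal Lf\le0$. Removing the truncation gives (S).

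### C.1. Uniform moment bounds

Put

$$r=\sum_\omega p(\omega)^2=\operatorname{avg}_t\check p(t)^2,\qquad M=\operatorname{avg}_t(1-\check p(t))^{3/2}.$$

Since $\check p$ has mean zero, $1\le M\le1+r/2$. Let $r_t$ be the sum of squares of the probability vector $2(1-\cos\omega\cdot t)P(\omega)/\gamma(t)$. Itô's formula gives

$$\mathcal L\log\Theta^2=\kappa(1-r)-\nu\Theta M,\qquad\mathcal L\log\gamma(t)=\kappa(1-r_t)-\nu\sqrt{\gamma(t)}. \tag{17}$$

The quadratic variations of these two processes grow at rates $2\kappa(1+r)$ and $2\kappa(1+r_t)$.

We have $\mathcal LV\le\kappa\Theta^2-\nu\Theta^3/2$, so (S) applied to $-V$ gives $\mathbb E\Theta^3\le C$. For nonzero $t\in2X$ we have $r_t\le1/2$, as in A.3. Hence

$$\mathcal L\gamma(t)^{-1/6}\le\tfrac16\big(\nu\gamma(t)^{1/3}-\tfrac\kappa4\gamma(t)^{-1/6}\big).$$

Since $\gamma(t)\le2\Theta^2$, (S) gives $\mathbb E\gamma(t)^{-1/6}\le C$. As in A.3, this extends to all $t\ne0$. Thus $\Theta$, $1/\Theta$ and $1/\gamma(t)$ are bounded in probability, uniformly in $n$ and $t\neq0$.

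In particular, $\log\gamma(t)$ and its drift are integrable, so the drift has mean zero. This gives $\mathbb E\sqrt{\gamma(t)}=\theta_*(1-\mathbb Er_t)$, which proves the last claim of Theorem 2.2.

### C.2. Part of the spectrum is spread out

Let $u=Np$. Put $v(\omega)=\log u(\omega)$ for $\omega\ne0$, and $v(0)=0$. Put

$$\Gamma=\frac1N\sum_{\omega\ne0}\frac{S(\omega)}{p(\omega)}.$$

The next lemma shows that a very uneven spectrum regains through $S$ almost all that it loses in (16), when gains and losses are measured logarithmically.

**Lemma C.1** *For every $\varepsilon>0$ there is $J$ such that, for every $\delta>0$, there is $\Lambda$ with the following property. Suppose that $N\ge\Lambda$, that $\operatorname{avg}v\le-\Lambda$, and that $1-\check p(t)\ge\delta$ for all $t\ne0$ of order at most $J$. Then $\Gamma\ge3/2-\varepsilon$.*

*Proof.* Choose a small $\eta>0$ with

$$(1-3\eta)\sum_jj\beta_j(1-\eta)^{j-1}\ge3/2-\varepsilon .$$

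Let $E=\{u>1/\eta\}$, so that $|E|\le\eta N$. Write $p_E$ for the restriction of $p$ to $E$.

*Case 1: $p(E)\ge1-\eta$.* The binomial theorem gives $p^{*j}\ge j\,p_E^{*(j-1)}*(p-p_E)$. Hence

$$\sum_{\omega\ne0}\frac{p^{*j}(\omega)}{p(\omega)}\ge j\sum_\xi p_E^{*(j-1)}(\xi)\sum_{\omega:\ \omega,\,\omega-\xi\notin E\cup\{0\}}\frac{p(\omega-\xi)}{p(\omega)} .$$

The involution $(\xi,\omega)\mapsto(-\xi,\omega-\xi)$ preserves the weights and inverts the ratios. Replacing every ratio by 1 therefore does not increase the right side. For large $N$, each inner sum has at least $(1-3\eta)N$ terms. Thus $\Gamma\ge3/2-\varepsilon$.

*Case 2: $p(E)<1-\eta$.* The set $A=\{\eta/2\le u\le1/\eta\}$ has $p(A)\ge\eta/2$, so $|A|\ge\eta^2N/2$. Let $J=8/\eta^2$. If $t$ has order greater than $J$, at most $\eta^2N/4$ frequencies have $\omega\cdot t$ within $\pi\eta^2/8$ of $2\pi\mathbb Z$. Summing over the other frequencies in $A$ bounds $1-\check p(t)$ below by a positive function of $\eta$. Together with the hypothesis, this gives $1-\check p(t)\ge\delta'$ for all $t\neq0$, where $\delta'>0$ depends only on $\eta$ and $\delta$.

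Suppose that $\Gamma<3/2$. Keep only the term $j=2$ of $S$, and use the same involution:

$$\frac1N\sum_\xi p(\xi)\sum_{\omega\ne0,\xi}\cosh\big(v(\omega)-v(\omega-\xi)\big)\le4.$$

We have $z^2\le2\cosh z$ and $\sum pv^2\le1+\log^2N\le N$. Parseval's identity therefore gives

$$2\delta'\operatorname{Var}v\le\sum_\xi p(\xi)\operatorname{avg}_\omega\big(v(\omega)-v(\omega-\xi)\big)^2\le10,$$

where the variance is taken over uniform $\omega$. Since $v\ge\log(\eta/2)$ on $A$, it follows that

$$\operatorname{avg}v\ge\log(\eta/2)-\eta^{-1}\sqrt{10/\delta'}.$$

For large $\Lambda$ this contradicts the hypothesis. □

We apply the lemma to the mean logarithm of the spectrum, known as its Burg entropy:

$$\Psi=\frac1N\sum_{\omega\ne0}\log\big(NP(\omega)\big)=\operatorname{avg}v+(1-1/N)\log V.$$

By (4) and (16),

$$\mathcal L\log P(\omega)=\tfrac\kappa2\,1_{2\omega\ne0}+\nu\Theta\big(S(\omega)/p(\omega)-\tfrac32\big).$$

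So $\mathcal L\Psi\ge\kappa/3+\nu\Theta(\Gamma-3/2)$ for large $n$. The quadratic variation of $\Psi$ grows at a bounded rate.

Fix $\varepsilon>0$ and take $J$ from the lemma. At most $J^3$ elements of $X$ have order at most $J$. By C.1 there is $\delta>0$, independent of $n$, such that the event

$$G=\{\delta\le V\le1/\delta,\ \text{ and }1-\check p(t)\ge\delta\text{ for all }t\ne0\text{ of order}\le J\}$$

satisfies $\mathbb E[\Theta;G^c]\le\varepsilon$.

Take $\Lambda'\ge\Lambda+\log(1/\delta)+1/\varepsilon$. Let $\chi$ be smooth and concave, with $\chi'=1$ below $-2\Lambda'$, $\chi'=0$ above $-\Lambda'$, and $|\chi''|\le2/\Lambda'$. On $G\cap\{\Psi\le-\Lambda'\}$ the lemma gives $\Gamma\ge3/2-\varepsilon$, and $\Gamma\ge0$ always. So (S) applied to $\chi(\Psi)$ yields, for large $n$,

$$\tfrac\kappa3\Pr(\Psi\le-2\Lambda')\le\nu\varepsilon\,\mathbb E\Theta+\tfrac32\nu\,\mathbb E[\Theta;G^c]+C/\Lambda'\le C\varepsilon .$$

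Thus $\operatorname{avg}v$ is bounded in probability as $n\to\infty$.

The positive part of $v$ has mean at most 1. So if $\operatorname{avg}v\ge-z$, at least half of the frequencies have $v\ge-2(z+1)$. At most a quarter have $u>4$. Consequently,

$$p\{u\le4\}\ \text{ is bounded away from zero in probability as }n\to\infty. \tag{18}$$

### C.3. Almost all of the spectrum is spread out

Fix a large integer $B$. Among the values $R=B^3,B^5,\dots,B^{2B+1}$, choose one for which

$$w=p\{R/B<u\le RB\}\quad\text{satisfies}\quad\mathbb E(1+\Theta)w\le C/B.$$

This is possible because the intervals are disjoint. Put

$$\lambda=p\{u\le R/B\},\qquad f(z)=\frac{Rz}{R+z},\qquad\Phi=\frac1N\sum_{\omega\ne0}f(u(\omega))\in[0,1].$$

By Itô's formula,

$$\mathcal Lp(\omega)=2\kappa\,p(\omega)\big(r-p(\omega)\big)+\nu\Theta\big(S(\omega)-(\tfrac32-M)p(\omega)\big),$$

and the quadratic variation of $\log p(\omega)$ grows at a bounded rate. We estimate the terms of $\mathcal L\Phi$ in turn. All sums are over $\omega\ne0$.

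- The second-order term is at least $-C\sum p\,uR^2/(R+u)^3\ge-C(w+1/B)$.
- The part of the drift containing $\kappa$ contributes at least $-2\kappa\sum f'(u)p^2\ge-CR/N$.
- For the loss term, $\frac32-M\le\frac12$ and $\sum f'(u)p\le\lambda+w+B^{-2}$.

For the gain term, let $p_+$ be the restriction of $p$ to $\{u>R/B\}$. The nonnegative measure $p^{*j}-p_+^{*j}$ has mass $1-(1-\lambda)^j\ge\lambda+\lambda(1-\lambda)$. It is at most $jR/(BN)$ at every frequency. Since $0\le1-f'(u)\le2u/R$,

$$\sum f'(u)\,p^{*j}\ge\lambda+\lambda(1-\lambda)-\frac{jR}B\Big(\frac2R+\frac1N\Big).$$

Multiply by $\beta_j$, sum over $j$, and combine the four estimates:

$$\mathcal L\Phi\ge\tfrac\nu2\,\Theta\lambda(1-\lambda)-C(1+\Theta)\,(w+1/B+R/N).$$

By (S), $\limsup_n\mathbb E\,\Theta\lambda(1-\lambda)\le C/B$. By C.1 and (18), $\Theta\lambda$ is bounded away from zero in probability, uniformly in $B$. Also $r\le1-\lambda+R/N$. Letting $n\to\infty$ and then $B\to\infty$ shows that $r\to0$ in probability. Since $r\le1$ and $\mathbb E\Theta^3\le C$,

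$$\mathbb E\,r(1+\Theta)\to0. \tag{19}$$

### C.4. The Gamma law

By C.1, the laws of $Y=\log\Theta$ are tight. By (17), (19) and stationarity, any limit law satisfies

$$\mathbb E\big[\tfrac\kappa4f''(Y)+\tfrac12(\kappa-\nu e^Y)f'(Y)\big]=0\qquad\text{for all }f\in C_c^\infty(\mathbb R).$$

It therefore has a smooth density $\varrho$ for which $\frac\kappa4\varrho'-\frac12(\kappa-\nu e^Y)\varrho$ is constant. Integrability at $-\infty$ forces the constant to be zero. Thus $\varrho\propto\exp(2Y-2e^Y/\theta_*)$, which says that $\Theta$ converges in law to $\mathcal G$.

Equation (4) is invariant under the automorphisms of $X$, and by uniqueness so is $\pi_n$. The orbit of a one-pixel shift $t$ consists of all elements of order $n$. These form a fraction at least $6/\pi^2$ of $X$. Hence $\mathbb E\check p(t)^2\le(\pi^2/6)\,\mathbb Er\to0$, and $\sqrt{\gamma(t)}$ also converges to $\mathcal G$. With Theorem 2.2, this proves the claim about one-pixel shifts.

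### C.5. Two images

Return to the network at fixed $n$, and mark the quantities belonging to $y$ with a tilde. Let

$$\Xi=m^2\operatorname{avg}_t\|h-T_t\tilde h\|^2 .$$

Parseval's identity gives

$$\Xi\ge\frac{\Theta^2+\tilde\Theta^2}2,\qquad\operatorname{avg}_t\big(m^2\|h-T_t\tilde h\|^2-\Xi\big)^2\le4\sum_{\omega\ne0}P(\omega)\tilde P(\omega)\le4V\tilde V\sqrt r. \tag{20}$$

Define $f=1-\sqrt{\Theta\tilde\Theta/\Xi}\in[0,1]$. It suffices to show that $f\to0$ in probability in the iterated limit. Indeed, the first part of (20) and tightness then give $\sqrt\Xi-\Theta\to0$. The second part of (20), together with (19) and C.4, then proves the theorem.

Work in the window of $\lfloor Tm\rfloor$ layers ending at $L$. By Appendix B, each of the two spectra converges there to the stationary diffusion. Kill the process if $m^2U>R$ or $\min(V,\tilde V)<1/R$. For fixed $n$ and $T$, the limiting probability of this event tends to zero as $R\to\infty$. We use $o(1)$ as in B.1, with $H+\tilde H$ in place of $H$.

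Let $\zeta=m^2\operatorname{avg}_t\|\phi(g)-T_t\phi(\tilde g)\|^2/\Xi$. By (7), $\Xi'/\Xi\le\bar\zeta/\sqrt{\bar\alpha_1\bar\alpha_2}$. All patch norms are $1+o(1)/m$. So the average of $(m\vartheta_{ij})^2$, over patches $i$ of $h$ and $j$ of $\tilde h$, is $\Xi+o(1)$. Equation (6) and Jensen's inequality give

$$m(\mathbb E\zeta-1)\le-\nu\sqrt\Xi+o(1).$$

By (9), $\operatorname{Var}\zeta\ge\kappa-1+o(1)$ and $\operatorname{Var}\alpha_j=3\kappa-1+o(1)$. Hence (8) yields

$$m\,\mathbb E\log(\Xi'/\Xi)\le\kappa-\nu\sqrt\Xi+o(1).$$

By B.1, the rescaled drifts of $\log\Theta^2$ and $\log\tilde\Theta^2$ are given by (17), up to $o(1)$. Since $f$ is an increasing concave function of $\log(\Xi/\Theta\tilde\Theta)$,

$$m\,\mathbb E(f'-f)\le-\frac\nu2\sqrt{\Theta\tilde\Theta}\,\Big(1-\frac{\Theta+\tilde\Theta}{2\sqrt\Xi}\Big)+Cr(1+\Theta)+C\tilde r(1+\tilde\Theta)+o(1).$$

Here $f'$ is the value at the next layer, and $C$ does not depend on $n$.

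The first part of (20) implies $\Xi-(\Theta+\tilde\Theta)^2/4\ge(\Xi-\Theta\tilde\Theta)/2$. So the large bracket is at least $f/4$. For any $\delta>0$,

$$\sqrt{\Theta\tilde\Theta}\,f\ge\delta f-\delta\,1_{\min(\Theta,\tilde\Theta)\le\delta}.$$

Iterate the resulting linear inequality over the window. Letting $m\to\infty$ and then $R\to\infty$ gives

$$\limsup_m\mathbb Ef_L\le e^{-\nu\delta T/8}+2\pi_n(\Theta\le\delta)+\frac C\delta\,\mathbb E_{\pi_n}r(1+\Theta).$$

Now let $T\to\infty$, $n\to\infty$ and $\delta\to0$, in that order. By C.1 and (19), the right side tends to zero. □

## D. Proof of Theorem 3.1

In the untied network the channels are still conditionally independent. In addition, the vectors $(g_s,\tilde g_s)$ are independent across pixels. Equations (6)–(8) and the lower tail estimates apply to the single pair $(h,\tilde h)$. We may assume $Z>0$.

Let $e(s)=\operatorname{avg}_ih_i(s)^2$, define $\tilde e$ in the same way, and put $Y=\|e-1\|^2+\|\tilde e-1\|^2$. Since $\mathbb E\phi(g_s)^2=\sigma_s^2=\operatorname{avg}_{t\in K}e(s+t)$, the value of $Y'$ at the means of the channel averages is at most $\rho_*^2Y$.

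Let $\xi=(\alpha_1-\alpha_2)/\sqrt Z$. This variable has mean zero and bounded moments, and (7) becomes

$$\frac{Z'}Z=\frac{\bar\zeta-\bar\xi^{\,2}/(\sqrt{\bar\alpha_1}+\sqrt{\bar\alpha_2})^2}{\sqrt{\bar\alpha_1\bar\alpha_2}} .$$

For $F=Z^q(1+q^2Y)$ with $0<q<1$, the expansion (8) gives

$$Z^{-q}\,\mathbb EF'\le\mu^q(1+q^2\rho_*^2Y)+\frac{q\mathcal D+Cq^2}m+O(m^{-3/2}), \tag{21}$$

where

$$\mathcal D=\frac{\operatorname{Var}\alpha_1+\operatorname{Var}\alpha_2}4-\frac{\operatorname{Var}\zeta}{2\mu^2}-\frac{\operatorname{Var}\xi}{4\mu}$$

is bounded.

Suppose that $Y+Z\to0$. Then all patch norms tend to one, $\mu\to1$, and $g_s$ and $\tilde g_s$ have the same sign with probability tending to one. Let $d_s=\mathbb E(g_s-\tilde g_s)^2/Z$, so that $\operatorname{avg}d_s=1$. Apply (9) at each pixel and use independence. Up to terms that tend to zero,

$$\operatorname{Var}\alpha_j=\frac{3\kappa-1}N,\qquad\operatorname{Var}\zeta=\frac{3\kappa-1}N\operatorname{avg}d_s^2\ge\frac{3\kappa-1}N,\qquad\operatorname{Var}\xi\ge\frac{4\kappa}N.$$

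The last bound uses $\operatorname{Var}(D^2uv)\ge\kappa\,\mathbb Eu^2\,\mathbb Ev^2$ for the Gaussian variables $u=g_s+\tilde g_s$ and $v=(g_s-\tilde g_s)/\sqrt Z$.

So there is $\varepsilon_0>0$ such that $\mathcal D\le-\kappa/(2N)$ whenever $Y+Z\le\varepsilon_0$. Fix $q$ with $Cq\le\kappa/(4N)$. Since $\mu\le1$, (21) gives $\mathbb EF'\le(1-c/m)F$ on this region.

Suppose instead that $Y+Z>\varepsilon_0$, and fix a sufficiently small $\varepsilon_1>0$. If $Y<\varepsilon_1$, the patch norms are close to one and $Z>\varepsilon_0/2$. Some pair of corresponding patches then has angle at least $c$, so $\mu\le1-c$ by (6). If $Y\ge\varepsilon_1$, the factor $\rho_*^2$ gives a fixed contraction. In both cases the leading term of (21) is at most $(1-c)(1+q^2Y)$, and this outweighs the remaining terms for large $m$.

Thus $\mathbb EF'\le(1-c/m)F$ in all states, and $\mathbb EZ_L^q\le Ce^{-cL/m}$. Markov's inequality, with a smaller $c$, completes the proof. □
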